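# Recovering 𝕋-Stochastic Graphs with Any Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Summary:** In a $\mathbb T$-Stochastic Graph, edge means decay exponentially with distance in a latent tree that need not be binary, balanced or ultrametric. Fang and Rohe proved that the tree can be estimated when the number $k$ of blocks is fixed and the average degree is at least of order $\log^{11.1}n$. We give a polynomial-time algorithm that allows $k$ to be of order $n/\log n$ and does not take $k$ as input. We assume comparable blocks, bounded degrees in the hierarchy, and edge lengths bounded above and below. The whole tree is recovered once every vertex has $C\log n$ expected neighbors in its own block and any two branches that meet share $C\log^2k$ expected edges. The first condition is optimal up to $C$, and the second cannot be replaced by a constant. The hierarchy among the blocks is already recovered with $C\log k$ expected neighbors. For fixed $k$ and logarithmic degree, distances are estimated at the minimax rate.

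## 1 Introduction

A hierarchy is most useful when a network has too many communities to inspect one at a time. The $\mathbb T$-Stochastic Graph of Fang and Rohe (2023) allows such a hierarchy to have any shape. Their main result (Theorem 4.3) concerns `synthesis`, which estimates the blocks spectrally and then applies Neighbor-Joining. It holds for a fixed number of blocks.

Two obstacles appear when $k$ grows. First, a vertex may have polynomially more neighbors outside its block than inside it, so the eigenvalues that separate nearby blocks lie far below the noise. Second, distant blocks may share no edges, so their distance cannot be estimated from a single count.

This paper overcomes both obstacles. Write $\mathbb T_z$ for the hierarchy among the blocks and $\Delta$ for the order of the within-block degree. For fixed $k$, $\Delta$ is also the order of the average degree. Under the assumptions of Theorem 3.3, the guarantees compare as follows.

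| | Fang and Rohe (2023) | This paper |
|---|---|---|
| Number of blocks | fixed, given | up to order $n/\log n$, estimated |
| $\Delta$ needed for $\mathbb T_z$ | $\log^{11.1}n$ | $C\log k$ |
| $\Delta$ needed for $\mathbb T$ | $\log^{11.1}n$ | $C\log n$ (optimal) |
| Distance error, fixed $k$, when $\mathbb T$ is recovered | $\Delta^{-.24}\log^{2.75}n$ | $(n\Delta)^{-1/2}$ (optimal) |

The closest other results assume a binary ultrametric hierarchy without degree correction. Li et al. (2022) let $k$ grow in a balanced tree, with within-block degree at least $\log^{2+\epsilon}n$. Lei et al. (2020) treat unbalanced trees. Dreveton et al. (2023) need only a diverging degree, but keep $k$ fixed.

For fixed $k$, exact recovery of the blocks at logarithmic degree is known (Abbe and Sandon, 2015), also with degree correction (Gao et al., 2018; Arts, 2026). The main novelty here is therefore the range of $k$. In flat models with many blocks, efficient algorithms are believed to need far more signal than is statistically necessary (Chen and Xu, 2016; Chin et al., 2025). We show that a hierarchy of bounded degree has no such gap, up to constants.

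In summary, this paper

1. finds all the blocks at the optimal order of degree, for any $k$ (Section 3.2),
2. reconstructs hierarchies of any depth from aggregated counts (Section 3.3), and
3. proves lower bounds for the degree, the number of edges between branches, and the estimation error (Section 4).

Several ingredients are borrowed. The search for a block is a density increment argument, a method that goes back to Roth (1953). It uses the cut-norm algorithm of Alon and Naor (2006) and the decomposition of Frieze and Kannan (1999). Guédon and Vershynin (2016) used the cut norm for sparse block models, Ailon et al. (2015) removed clusters successively, and local refinement is standard (Gao et al., 2018). The tree step uses the four-point condition (Buneman, 1971) and heavy paths (Sleator and Tarjan, 1983). Aggregating over subtrees to reach deep edges is an idea from phylogenetics (Roch, 2010; Daskalakis et al., 2011).

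## 2 𝕋-Stochastic Graphs with many blocks

We use *vertex* for the network and *node* for the tree. Let $\mathbb T$ be a weighted tree with leaves $[n]$ and path distance $d$, whose internal nodes have degree at least three. Let $z(i)$ be the neighbor of leaf $i$. Let $V_z$ be the set of these neighbors, and let $k=|V_z|\ge2$. The *block* of $u\in V_z$ is $C_u=\{i:z(i)=u\}$. Deleting the leaves gives the tree $\mathbb T_z$, with edge lengths $w_e$.

**Definition 1.** A symmetric matrix $A$ with zero diagonal is a **$\mathbb T$-Stochastic Graph** if its entries above the diagonal are independent with means
$$\lambda_{ij}=e^{-d(i,j)}=\theta_i\theta_j\,e^{-d(z(i),z(j))},\qquad \theta_i=e^{-d(i,z(i))}.$$

Put $\lambda_{ii}=\theta_i^2$. For vertex sets $X,Y$, write $A(X,Y)=\sum_{i\in X,j\in Y}A_{ij}$ and $\Lambda(X,Y)=\sum_{i\in X,j\in Y}\lambda_{ij}$.

The **arms** at a node $v$ of $\mathbb T_z$ are the following vertex sets: for each component of $\mathbb T_z-v$, the union of its blocks; and $C_v$ itself if $v\in V_z$.

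Fix an integer $K\ge2$. Throughout, $C$ and $c$ denote positive constants that depend only on $K$.

**Assumption 1.** The nodes of $\mathbb T_z$ have degree at most $K$ in $\mathbb T_z$, and $1/K\le w_e\le K$.

**Assumption 2.** For an integer $m$ and some $\rho\in(0,1]$, we have $m\le|C_u|\le Km$ and $\sqrt\rho\le\theta_i\le K\sqrt\rho$. We write $\Delta=m\rho$.

**Assumption 3.** $A_{ij}\ge0$, and $\log\mathbb E e^{t(A_{ij}-\lambda_{ij})}\le K\lambda_{ij}t^2$ for $|t|\le1/K$.

**Assumption 4.** Any two distinct arms $X,Y$ at the same node satisfy $\Lambda(X,Y)\ge\chi$, where $m\Delta k^{-6K}\le\chi\le m\Delta$.

Bernoulli and Poisson entries satisfy Assumption 3.

**Remark 2.1.** Assumption 4 only names a parameter. Nodes outside $V_z$ have degree at least three, so every arm at $v$ contains a block within $1+\log_2k$ edges of $v$. That distance is at most $3K\log k$, so $\chi=m\Delta k^{-6K}$ is always valid.

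Often $\chi$ is of order $m\Delta$. This holds when every arm contains a block within bounded distance. It also holds at any depth when all $w_e\le\log2$: induction on the size of the arm gives $\sum_{i\in X}\theta_ie^{-d(z(i),v)}\ge m\sqrt\rho/2$, so $\chi=m\Delta/4$ is valid.

**Remark 2.2.** Take a complete binary hierarchy, with its root suppressed, blocks at the tips and edge length $w<\frac12\log2$. The expected degree has order $\Delta k^{1-2w/\log2}$, while the smallest nonzero eigenvalue of $(\lambda_{ij})$ is $O(\Delta)$. If $\Delta\asymp\log n$ and $k$ is a power of $n$, this eigenvalue is polynomially smaller than the square root of the degree. Our theorem covers this case.

## 3 Estimating 𝕋-Stochastic Graphs

### 3.1 `arbor`: three-step estimation

**Algorithm 1** (`arbor`). *Input:* $A$ and the bounds $K,m,\rho,\chi$.

1. Estimate $k$ and the blocks with `distill`.
2. Estimate the topology of $\mathbb T_z$ with `SplitDuel`.
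3. Estimate the edge lengths with `ArmDist`.

Attaching each vertex to its estimated block gives $\widehat{\mathbb T}$. We write $\sim$ for isomorphism of unweighted trees that respects the labels, after matching estimated blocks to true ones.

### 3.2 `distill`: block estimation by density increments

Any set much larger than a block is divided fairly evenly by some edge of $\mathbb T_z$. This forces the set to contain a noticeably denser subset. Passing repeatedly to denser sets discards the distant edges that obscure the blocks. The chosen sets need not respect the tree, so an unstable split does no harm.

The procedure keeps a vertex set $Q_u$ for each block found so far. It starts with $U=[n]$ and repeats the following while $|U|\ge m/2$.

1. **Search.** Find a set of $O(m)$ vertices in $U$ whose edge density has order $\rho$.
2. **Explore.** Find a nearly pure subset $Q_u$ of every block near this set. Repeat from each newly found block.
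3. **Polish.** Reclassify the vertices repeatedly using the sets $Q_u$.
4. Put $U=[n]\setminus\bigcup_uQ_u$.

Appendix B specifies these operations and proves the following.

**Theorem 3.1.** *Under Assumptions 1–3, suppose $\Delta\ge C\log k$. With probability at least $1-1/n$, `distill` stops in polynomial time, finds exactly $k$ blocks, and misassigns at most $ne^{-c\Delta}$ vertices.*

### 3.3 `SplitDuel`: tree estimation by comparing conflicting splits

Color the vertices by independent fair coins. This divides each block into two **taxa**. Let $\mathbb T^\circ$ be $\mathbb T_z$ with the two taxa of each $u\in V_z$ attached to $u$ as leaves. Order the taxa by their smallest vertex, use this order to break ties, and root $\mathbb T^\circ$ at the first taxon. A **clade** is the set of taxa below a non-root node, with single taxa included. The clades determine $\mathbb T^\circ$, and hence $\mathbb T_z$.

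Put $r_0=\lceil\log_2 2k\rceil+1$ and $\chi'=\chi/(9K)$. Assign each pair of vertices independently and uniformly to one of $r_0$ batches. For disjoint sets $X,Y$ of taxa, let $N_r(X,Y)$ be $r_0$ times the sum of $A_{ij}$ over the pairs of batch $r$ that join $X$ to $Y$. The algorithm uses the estimated $k$ and the estimated taxa, while $\Lambda$ always refers to the true taxa.

Two sets $Z,P$ of non-root taxa **cross** if they intersect and neither contains the other. In that case put
$$I_1=Z\cap P,\qquad I_2=Z\setminus P,\qquad I_3=P\setminus Z,$$
and let $I_4$ consist of the remaining taxa, including the root. Define
$$g(Z,P)=N_r(I_1,I_2)\,N_r(I_3,I_4)$$
if both factors are at least $\chi'/2$, and $g(Z,P)=0$ otherwise. Say that $Z$ **beats** $P$ in round $r$ if $g(Z,P)>e^{1/K}g(P,Z)$.

**Algorithm 2** (`SplitDuel`). Let $\mathcal L_0$ consist of the non-root singletons. For $r=1,\dots,r_0$, start from each such singleton $X$ and repeat:

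1. Let $\mathcal D(X)$ consist of the unions of at most $K+1$ members of $\mathcal L_{r-1}\cup\{X\}$.
2. Call a member of $\mathcal D(X)$ a *survivor* if it beats every member that crosses it.
3. Replace $X$ by a smallest survivor that strictly contains it. Stop if there is none.

Let $\mathcal L_r$ consist of all sets visited in round $r$. Output $\mathcal L_{r_0}$.

Each list has at most $4k^2$ members, so the comparisons take time $k^{O(K)}$. With $\kappa=1/(100K)$, call a count **accurate** if
$$|N_r(X,Y)-\Lambda(X,Y)|\le\kappa\,(\Lambda(X,Y)+\chi').\tag{1}$$

**Theorem 3.2.** *Under Assumptions 1, 2 and 4, suppose each true taxon contains at least a third of its block. Suppose also that, in every round and for every clade $X$, the counts used to compare members of $\mathcal D(X)$ are accurate. Then $\mathcal L_{r_0}$ is exactly the family of clades.*

The proof is in Appendix C. The intermediate lists may contain many sets that are not clades.

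### 3.4 `ArmDist`: edge length estimation

Let $uv$ be an edge of the estimated tree. Let $\mathcal X$ and $\mathcal Y$ be the sets of taxa on the sides of $u$ and $v$. Write $\mathcal X=X\cup X'$, where $X$ is one branch of $\mathbb T^\circ$ at $u$ and $X'$ is the rest. Write $\mathcal Y=Y\cup Y'$ in the same way. Using all batches, put
$$\widehat w_{uv}=\frac12\log\frac{A(X,X')\,A(Y,Y')\,A(\mathcal X,\mathcal Y)^2}{A(X,\mathcal Y)\,A(X',\mathcal Y)\,A(Y,\mathcal X)\,A(Y',\mathcal X)}.\tag{2}$$
Summing along paths gives an estimate $\widehat D$ of the matrix $D$ of distances between blocks.

### 3.5 Consistency guarantee of `arbor`

The following is our main result. It is proved in Appendix D.

**Theorem 3.3.** *For every $K$ there are $C,c>0$ with the following property. Suppose Assumptions 1–4 hold and*
$$\Delta\ge C\log k,\qquad \chi\ge C\log^2k.$$
*With probability at least $1-3/n$, `arbor` stops in time polynomial in $n$ and:*

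1. *it finds exactly $k$ blocks, misassigns at most $ne^{-c\Delta}$ vertices, and $\widehat{\mathbb T}_z\sim\mathbb T_z$;*
2. *if $\Delta\ge C\log n$, then $\widehat{\mathbb T}\sim\mathbb T$.*

*Moreover, for $1\le t\le\log n$, with probability at least $1-3/n-e^{-t}$,*
$$\max_e|\widehat w_e-w_e|\le C\sqrt{\frac{t+\log k}{\chi}}+Ce^{-c\Delta}.$$
*The last term can be dropped when $\Delta\ge C\log n$.*

Since $m\ge\Delta$, the condition on $\chi$ follows from the condition on $\Delta$ whenever $\chi\asymp m\Delta$. For constant $\rho$, blocks of size $O(\log n)$ are then allowed.

We next specialize to the setting of Fang and Rohe. There $\mathbb T_z$ is fixed and the labels are i.i.d. with positive probabilities. The means are $\rho_n\vartheta_i\vartheta_je^{-D_{z(i)z(j)}}$ with i.i.d. $\vartheta_i$, and the entries satisfy their moment condition (their Assumption 3). We take $\rho_n\le1$ and put $\Delta_n=n\rho_n$.

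We read their requirement of a bounded positive law for $\vartheta_i$ as compact support in $(0,\infty)$. Some lower bound is needed for any claim about $\mathbb T$, since otherwise the graph can have isolated vertices.

**Corollary 3.4.** *In this setting, there is a polynomial-time estimator whose only input besides $A$ is a sufficiently large constant $K$, with the following guarantees. If $\Delta_n\ge C$, then $\mathbb P(\widehat{\mathbb T}_z\sim\mathbb T_z)\to1$ and, after relabeling,*
$$\|\widehat D-D\|_F=O_p\big((n\Delta_n)^{-1/2}+e^{-c\Delta_n}\big).$$
*If $\Delta_n\ge C\log n$, then $\mathbb P(\widehat{\mathbb T}\sim\mathbb T)\to1$ and $\|\widehat D-D\|_F=O_p((n\Delta_n)^{-1/2})$. Under the condition $\Delta_n\succeq\log^{11.1}n$, no input besides $A$ is needed.*

## 4 Lower bounds

The *path model* has $k$ blocks of size $m\ge3$ along a path, with unit edge lengths, $\theta_i=\sqrt\rho$ and Poisson entries. It satisfies Assumptions 1–4 with $K=2$ and $\chi=e^{-3}m\Delta$. It still does so if one edge length changes by at most $0.3$.

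**Theorem 4.1.**

1. *In the path model with uniformly random assignment of vertices to blocks, suppose $\Delta\le\frac1{12}\log n$. For any $k=k_n\ge2$, every estimator recovers $\mathbb T$ with probability tending to zero.*
2. *Suppose $m\Delta\ge\log k$. For every estimator, even one given the blocks and the topology, there is a path model with one length changed by at most $0.3$ under which*
$$\mathbb P\Big(\max_e|\widehat w_e-w_e|\ge0.15\sqrt{\log k/(m\Delta)}\Big)\ge\tfrac14.$$
3. *In any Poisson model satisfying Assumption 1, let $X,Y$ be two arms at a node $v\notin V_z$ of degree three. There is a different topology, satisfying Assumption 1 with $2K$, such that every test between the two models has error probabilities summing to at least $e^{-\Lambda(X,Y)}$.*

The proof is in Appendix E.

## 5 Discussion

Theorem 3.3 and Theorem 4.1 identify the order of the within-block degree needed to recover $\mathbb T$, for every number of blocks. When $\chi\asymp m\Delta$ and $\Delta\ge C\log n$, they also identify the minimax error of the edge lengths.

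Two gaps remain. We require $\chi\ge C\log^2k$, whereas the lower bound only shows that $\chi$ must diverge. We also do not know whether constant $\Delta$ suffices for $\mathbb T_z$ when $k$ grows.

The result is theoretical. Its constants are very large, the running time of the second step has an exponent that depends on $K$, and for growing $k$ the algorithm needs the bounds $m,\rho,\chi$. Some restriction like Assumption 1 is presumably necessary for an efficient algorithm, because a star with $k$ tips gives the flat planted partition model.

## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Ailon, N., Chen, Y. and Xu, H. (2015). Iterative and active graph clustering using trace norm minimization without cluster size constraints. *J. Mach. Learn. Res.* 16.

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.

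Arts, L. (2026). A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.

Buneman, P. (1971). The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*.

Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.* 17.

Chin, B., Mossel, E., Sohn, Y. and Wein, A. S. (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

Daskalakis, C., Mossel, E. and Roch, S. (2011). Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab. Theory Related Fields* 149.

Dreveton, M., Kuroda, D., Grossglauser, M. and Thiran, P. (2023). When does bottom-up beat top-down in hierarchical community detection? arXiv:2306.00833.

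Fang, S. and Rohe, K. (2023). $\mathbb T$-Stochastic Graphs. arXiv:2309.01301.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Ann. Statist.* 46.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

Lei, L., Li, X. and Lou, X. (2020). Consistency of spectral clustering on hierarchical stochastic block models. arXiv:2004.14531.

Li, T., Lei, L., Bhattacharyya, S., Van den Berge, K., Sarkar, P., Bickel, P. J. and Levina, E. (2022). Hierarchical community detection by recursive partitioning. *J. Amer. Statist. Assoc.* 117.

Roch, S. (2010). Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science* 327.

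Roth, K. F. (1953). On certain sets of integers. *J. London Math. Soc.* 28.

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *J. Comput. System Sci.* 26.

## Appendix A: Geometry and concentration

### A.1 A Euclidean representation

There are unit vectors $b_v$, indexed by the nodes of $\mathbb T_z$, with $\langle b_u,b_v\rangle=e^{-d(u,v)}$ (Fang and Rohe, 2023, Proposition 3.2). To construct them, root the tree. For a child $v$ of $u$, let $b_v$ be $e^{-w_{uv}}b_u$ plus $\sqrt{1-e^{-2w_{uv}}}$ times a new orthogonal unit vector.

Put $x_i=\rho^{-1/2}\theta_ib_{z(i)}$, so that $1\le\|x_i\|\le K$. Define
$$x(S)=\sum_{i\in S}x_i,\qquad q_S=\frac{x(S)}{\|x(S)\|},\qquad G(X,Y)=\langle x(X),x(Y)\rangle=\frac{\Lambda(X,Y)}\rho.$$
Also write $\mathcal E(S)=G(S,S)$ and $\widetilde A=A/\rho$. For any node $v$, the triangle inequality gives
$$G(X,Y)\ge\langle x(X),b_v\rangle\langle x(Y),b_v\rangle,\tag{3}$$
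with equality if every path from $z(X)$ to $z(Y)$ contains $v$. If $X$ lies on the $u$ side of an edge $uv$ and $Y$ lies on the $v$ side, then
$$G(X,Y)=e^{-w_{uv}}\langle x(X),b_u\rangle\langle x(Y),b_v\rangle.\tag{4}$$

**Lemma A.1.** *For $t\in(0,1]$ and any unit vector $q$, at most $\Gamma(t)$ blocks satisfy $\langle b_u,q\rangle\ge t$, where $\Gamma(t)$ depends only on $t$ and $K$.*

*Proof.* Put $r=\log(2/t^2)$. Choose a maximal family of such blocks with pairwise distances greater than $r$, and let $p$ be its size. Then
$$p^2t^2\le\Big\|\sum b_u\Big\|^2\le p+p^2t^2/2,$$
so $p\le2/t^2$. A ball of radius $r$ contains at most $K^{Kr+1}$ nodes. Take $\Gamma(t)=2t^{-2}K^{Kr+1}$. ∎

**Lemma A.2.** *If $|S|\ge2Km$, there is $X\subset S$ such that, with $p=|X|/|S|$,*
$$\|x(X)-p\,x(S)\|^2\ge c_0\,\mathcal E(S),\qquad c_0=\frac{1-e^{-1/K}}{8K^2}.$$

*Proof.* Choose a node $v$ such that each component of $\mathbb T_z-v$ carries at most half of $S$. The block at $v$, if there is one, also carries at most half. So some component carries a subset $X$ with $1/(2K)\le p\le1/2$.

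Put $Y=S\setminus X$. By (4), $G(X,Y)\le e^{-1/K}\|x(X)\|\|x(Y)\|$. Therefore
$$\|(1-p)x(X)-p\,x(Y)\|^2\ge(1-e^{-1/K})\,p^2\,(\mathcal E(X)+\mathcal E(Y)).$$
Finally, $\mathcal E(X)+\mathcal E(Y)\ge\mathcal E(S)/2$. ∎

### A.2 A uniform deviation bound

Let $W=\sum_{i<j}c_{ij}A_{ij}$ with fixed $c_{ij}\in[0,2]$. Markov's inequality and Assumption 3, with $t=\pm\epsilon/(2K)$, give
$$\mathbb P\big(|W-\mathbb EW|>\epsilon\,\mathbb EW+h\big)\le2e^{-\epsilon h/(2K)}\qquad(0<\epsilon\le1,\ h\ge0).\tag{5}$$

**Lemma A.3.** *Fix $\epsilon\in(0,1)$. Put $c_1=\epsilon^2/(128K^4)$ and $s_0=ne^{-c_1\Delta}$. If $\Delta/\log k$ is sufficiently large in terms of $K$ and $\epsilon$, then $ks_0\le\epsilon m$. Moreover, with probability at least $1-1/n$, for all $X,Y\subset[n]$ and $u\in V_z$,*
$$|\widetilde A(X,Y)-G(X,Y)|\le\epsilon G(X,Y)+\epsilon m(|X|+|Y|+s_0),\tag{6}$$
$$|\widetilde A(Y,C_u)-G(Y,C_u)|\le\epsilon m(|Y|+s_0).\tag{7}$$

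*Proof.* The first claim follows from $n\le Kkm$. Since $m\ge\Delta$ is large, the diagonal terms contribute at most $K^2|Y|\le\epsilon m|Y|/2$ to $G$.

Put $y=e^{-c_1\Delta}=s_0/n$. We may assume $y\le\min(1/k,1/e)$. By (5) with $h=\epsilon\Delta(|X|+|Y|+s_0)/2$, a given instance of (6) fails with probability at most $2y^{4(|X|+|Y|+s_0)}$.

For (7), use $\Lambda(Y,C_u)\le K^3\Delta|Y|$. Apply (5) with $\epsilon/(4K^3)$ in place of $\epsilon$ and with $h=\epsilon\Delta(|Y|+s_0)/4$. The failure probability is at most $2y^{4(|Y|+s_0)}$.

Empty sets cause no failure. The total failure probability is thus at most
$$2(k+1)e^{-4s_0}\big[(1+y^4)^{2n}-1\big]\le4(k+1)s_0y^3e^{-2s_0}\le\frac{8s_0^2e^{-2s_0}}{en}\le\frac1n.\qquad∎$$

## Appendix B: Proof of Theorem 3.1

We work on the event of Lemma A.3. The argument is deterministic, so all sets may depend on $A$. In this appendix, constants in $O(\cdot)$ depend on $K$ but not on $\epsilon$. The value of $\epsilon$ is chosen last, sufficiently small in terms of $K$.

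For a matrix $W$, let $\|W\|_{\infty\to1}=\max\sigma^\top W\sigma'$, where the maximum is over sign vectors. Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds sign vectors attaining at least $\alpha\|W\|_{\infty\to1}$, for an absolute constant $\alpha\in(0,1)$. Write $W[S]$ for a principal submatrix. Splitting sign vectors into positive and negative parts, (6) gives
$$\|\widetilde A[S]-G[S]\|_{\infty\to1}\le4\epsilon\,\mathcal E(S)+8\epsilon m(|S|+m).\tag{8}$$

We use the constants
$$\gamma=\frac{\alpha c_0}4,\quad L=\lceil(64K^2)^{1/\gamma}\rceil,\quad \beta=\frac{\gamma}{1600L},\quad \tau=\frac{\sqrt\beta}{400K^2},\quad \eta=\frac\tau4.$$

### B.1 Search

**Lemma B.1.** *Suppose $U$ differs in at most $ks_0$ vertices from the union of a nonempty family $\mathcal U$ of blocks. In polynomial time one can find $S\subset U$ with $|S|\le200Km$, $\mathcal E(S)\ge\beta m^2/2$, and $\langle b_u,q_S\rangle\ge\tau$ for some $u\in\mathcal U$.*

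*Proof.* For nonempty $S$, define
$$\Phi(S)=\frac{\mathcal E(S)}{|S|^{2-\gamma}},\qquad \Psi(S)=\frac{\mathcal E(S)}{m(|S|+m)}.$$
Define $\widehat\Phi$ and $\widehat\Psi$ by replacing $\mathcal E(S)$ with $\widetilde A(S,S)$. Call $S$ *feasible* if $\widehat\Psi(S)\ge\beta$. By (6), if $S$ is feasible or $\Psi(S)\ge\beta$, then $\widetilde A(S,S)=(1+O(\epsilon))\mathcal E(S)$. The set $U$ is feasible, because $|U|\ge m/2$ and $\mathcal E(U)\ge(m/2)(|U|-ks_0)$, so $\Psi(U)\ge1/12$.

**The procedure.** Start with $S=U$. While $|S|>200Km$, form the following candidates.

- Apply the Alon–Naor algorithm to $H\widetilde A[S]H$, where $H=I-\mathbf 1\mathbf 1^\top/|S|$. Take the positive and negative parts of both sign vectors.
- For each $s\le|U|$, take the set $S_s$ of the $s$ vertices $j\in U$ with largest $\widetilde A(j,S)$.

Move to a feasible candidate that increases $\widehat\Phi$ by a factor of at least $1+\gamma/2$. To show that one exists, it suffices to find a candidate $S'$ with
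$$\Psi(S')\ge2\beta,\qquad\Phi(S')\ge(1+\gamma)\Phi(S).\tag{9}$$

**Case 1: $\Psi(S)\ge\beta/\gamma$.** If $\sigma$ is the sign vector of $X\subset S$ and $p=|X|/|S|$, then
$$\sigma^\top HG[S]H\sigma=4\|x(X)-p\,x(S)\|^2.$$
By Lemma A.2 and (8), the returned vectors satisfy $\sigma^\top HG[S]H\sigma'\ge2\alpha c_0\mathcal E(S)$. Since $G$ is positive semidefinite, Cauchy–Schwarz shows that one of them gives a set $X$ with $\|x(X)-p\,x(S)\|^2\ge2\gamma\mathcal E(S)$.

Replacing $X$ by $S\setminus X$ negates this vector. So we may assume that its inner product with $x(S)$ is nonnegative. Then
$$\mathcal E(X)\ge(p^2+2\gamma)\,\mathcal E(S),$$
and hence $\Psi(X)\ge2\beta$. Also $p^{2-\gamma}-p^2\le\gamma p\log(1/p)\le\gamma$, so $p^2+2\gamma\ge(1+\gamma)p^{2-\gamma}$. This proves (9).

**Case 2: $\Psi(S)<\beta/\gamma$.** Feasibility gives $\Psi(S)\ge\beta/2$. Suppose $S^*\subset U$ has size $s\le L|S|$ and satisfies $G(S^*,S)\ge h\mathcal E(S)$ with $h\ge1/2$. Since $\widetilde A(S_s,S)\ge\widetilde A(S^*,S)$, (6) gives $G(S_s,S)\ge h\mathcal E(S)/2$. By Cauchy–Schwarz,
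$$\mathcal E(S_s)\ge h^2\mathcal E(S)/4.\tag{10}$$

Let $F$ consist of the vertices of $S$ whose block either is outside $\mathcal U$ or meets $S$ in more than $m/(2L)$ vertices. Then $\mathcal E(S)\ge(|F|-ks_0)m/(2L)$, so
$$|F|\le4L\beta|S|/\gamma+\epsilon m\le|S|/200.$$

Suppose first that $G(F,S)\ge\mathcal E(S)/2$, and take $S^*=F$. Then $\mathcal E(S_s)\ge\mathcal E(S)/16$ and $s+m\le|S|/100$. Both $\Phi$ and $\Psi$ increase by a factor of at least six.

Otherwise $G(S\setminus F,S)>\mathcal E(S)/2$. From every block $u$ that meets $S\setminus F$, choose $L|S\cap C_u|\le m/2$ vertices of $U\cap C_u$. Let $S^*$ be their union. Within a block the vectors $x_i$ are parallel, with lengths within a factor $K$. So (10) holds with $h=L/(2K)$. Since $s\le L|S|$, both $\Phi$ and $\Psi$ increase by a factor of at least $L^\gamma/(16K^2)\ge4$. This proves (9) in Case 2.

**Termination.** We always have $n^{-2}\le\Phi\le K^2n$, so there are $O(\log n)$ moves. The final set is feasible, so $\mathcal E(S)\ge\beta m^2/2$. Moreover,
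$$m\sqrt{\beta/2}\le\sum_{i\in S}\langle x_i,q_S\rangle\le Kks_0+200K^2m\max_{u\in\mathcal U}\langle b_u,q_S\rangle,$$
which gives the last claim. ∎

### B.2 Scores and seeds

Call $Q$ a **probe** if $|Q|\le Mm$ and $\mathcal E(Q)\ge m^2/M$. Here $M$ depends only on $K$, and is large enough to cover the output of Search and the sets introduced below. Define
$$\mathrm{sc}(j,Q)=\frac{\widetilde A(j,Q)}{\sqrt{\widetilde A(Q,Q)}},\qquad \mathrm{cor}(Q,Q')=\frac{\widetilde A(Q,Q')}{\sqrt{\widetilde A(Q,Q)\widetilde A(Q',Q')}}.$$
By (6), probes satisfy $\widetilde A(Q,Q)=(1+O(\epsilon))\mathcal E(Q)$ and $\mathrm{cor}(Q,Q')=\langle q_Q,q_{Q'}\rangle+O(\epsilon)$. Call a vertex $j$ **bad** for $Q$ if $|\mathrm{sc}(j,Q)-\langle x_j,q_Q\rangle|>\eta$.

**Lemma B.2.** *For every probe $Q$ and block $u$, the number of bad vertices is $O(\epsilon)(|Q\triangle C_u|+s_0)$. In particular, it is $O(\epsilon m)$.*

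*Proof.* Apply (7) to $C_u$, and apply (6) to $Q\setminus C_u$ and $C_u\setminus Q$. Since $G(Y,Q\triangle C_u)=O(m|Y|)$, every set $Y$ satisfies
$$|\widetilde A(Y,Q)-G(Y,Q)|=O(\epsilon m)\,(|Y|+|Q\triangle C_u|+s_0).$$
A bad vertex has $|\widetilde A(j,Q)-G(j,Q)|\ge\eta\|x(Q)\|/2\ge\eta m/(2\sqrt M)$. Let $Y$ be the set of bad vertices whose deviation has a given sign, and absorb the term in $|Y|$ into the left side. ∎

A **seed** for $u$ is a set $Q$ with
$$|Q\cap C_u|\ge m/8,\qquad|Q\setminus C_u|\le\eta m/(16K).$$
A seed is a probe, and $\|q_Q-b_u\|\le\eta$. So seeds for $u$ and $v$ satisfy
$$|\mathrm{cor}(Q,Q')-e^{-d(u,v)}|\le3\eta.\tag{11}$$
Since $1-e^{-1/K}\ge1/(2K)$, two seeds belong to the same block exactly when $\mathrm{cor}(Q,Q')\ge1-1/(4K)$.

### B.3 Explore

**Lemma B.3.** *Let $S$ be a seed or an output of Search. In polynomial time one can compute a list of seeds that includes one for every block $v$ with $\langle b_v,q_S\rangle\ge\tau$.*

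*Proof.* **Localizing.** Put $R=\{j\in[n]:\mathrm{sc}(j,S)\ge\tau/2\}$. By Lemma B.2, $R$ contains all but $O(\epsilon m)$ vertices of each required block. A vertex $j\in R$ that is not bad has $\langle b_{z(j)},q_S\rangle\ge\tau/(4K)$. So Lemma A.1 gives $|R|\le M_1m$, where $M_1=K\Gamma(\tau/(4K))+1$.

Put $\delta=\eta/(32K\Gamma(1/(4K)))$, and call a block *well represented* if it has at least $\delta m$ vertices in $R$. Let $\xi>0$ be sufficiently small in terms of $\delta$ and $\eta$. By (8), we may assume
$$\|\widetilde A[R]-G[R]\|_{\infty\to1}\le\xi m^2/4.$$

**A bounded list of probes.** Start from $W=0$, and apply the Alon–Naor algorithm to $\widetilde A[R]-W$. If the returned value is at least $\xi m^2$, add $t\sigma\sigma'^\top$ to $W$, where $t=\xi/(2M_1^2)$, and repeat. Each update decreases $\|G[R]-W\|_F^2$ by at least
$$\tfrac32t\xi m^2-t^2M_1^2m^2=t\xi m^2.$$
Its initial value is at most $K^4M_1^2m^2$, so there are $O(1)$ updates. At the end,
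$$\|G[R]-W\|_{\infty\to1}\le2\xi m^2/\alpha.$$

The sign vectors used divide $R$ into $p=O(1)$ cells on which they are all constant. Form every set obtained by taking from each cell an initial segment whose length is a multiple of $\lceil\xi m/p\rceil$. Let $\mathcal Q$ consist of those sets $Q$ with $\widetilde A(Q,Q)\ge\delta^2m^2/4$. There are $O(1)$ of them, and they are probes by (6).

Let $v$ be well represented. Removing at most $\xi m$ vertices from $R\cap C_v$ gives a set $Q^*$ whose cell counts are multiples of $\lceil\xi m/p\rceil$. Let $Q^{(v)}$ be the set formed above with the same counts. The vector $y=\mathbf 1_{Q^{(v)}}-\mathbf 1_{Q^*}$ sums to zero on every cell, so $y^\top Wy=0$. Therefore
$$\|x(Q^{(v)})-x(Q^*)\|^2=y^\top(G[R]-W)y\le2\xi m^2/\alpha.$$
The vector $x(Q^*)$ is a multiple of $b_v$ with length at least $(\delta-\xi)m$. For small $\xi$, it follows that $Q^{(v)}\in\mathcal Q$ and $\|q_{Q^{(v)}}-b_v\|\le\eta$.

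**Voting.** Say that $j\in R$ *votes* for $Q\in\mathcal Q$ if
$$\mathrm{sc}(j,Q)\ge\tfrac12\qquad\text{and}\qquad\mathrm{sc}(j,Q)\ge\max_{Q'\in\mathcal Q}\mathrm{sc}(j,Q')-3K\eta.$$
For each $Q$ with at least $m/4$ voters, output its set of voters.

Set aside the $O(\epsilon m)$ vertices that are bad for some member of $\mathcal Q$. Let $j\in R$ be a remaining vertex in a well represented block $v$. All its scores are at most $\|x_j\|+\eta$, and $\mathrm{sc}(j,Q^{(v)})\ge\|x_j\|-2K\eta$. So $j$ votes for $Q^{(v)}$.

If this $j$ votes for $Q$, then $\langle x_j,q_Q\rangle\ge\|x_j\|-6K\eta$, so $\|q_Q-b_v\|^2\le12K\eta$. Distinct blocks satisfy $\|b_u-b_v\|^2\ge1/K>48K\eta$. Hence all such voters for $Q$ come from one block.

Every other remaining voter for $Q$ lies in a block $u$ that is not well represented and has $\langle b_u,q_Q\rangle\ge1/(4K)$. By Lemma A.1, there are at most $\Gamma(1/(4K))\delta m=\eta m/(32K)$ of these voters. Thus every output is a seed. For each required block $v$, the voters for $Q^{(v)}$ form a seed for $v$. ∎

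Explore applies this lemma to the output of Search, and then to one seed of each newly found block, until no new block appears. Duplicates are recognized by (11). The resulting family $\mathcal F$ of found blocks is **closed**: if $u\in\mathcal F$ and $e^{-d(u,v)}\ge1/(4K)$, then $v\in\mathcal F$. This holds because $1/(4K)-\eta\ge\tau$.

### B.4 Polish

**Lemma B.4.** *Given seeds $Q_u$ for a closed family $\mathcal F$, one can compute in polynomial time seeds with $|Q_u\triangle C_u|\le s_0$ for all $u\in\mathcal F$.*

*Proof.* Let $\mathcal N(u)=\{v\in\mathcal F:\mathrm{cor}(Q_u,Q_v)\ge1/(8K)\}$. By (11) and closedness, $\mathcal N(u)$ contains every block with $e^{-d(u,v)}\ge1/(4K)$. By (11) and Lemma A.1, it has at most $\Gamma(1/(16K))$ members. Update all the seeds simultaneously by
$$Q_u'=\big\{j\in[n]:\ \mathrm{sc}(j,Q_u)\ge\tfrac12,\ \ \mathrm{sc}(j,Q_u)\ge\mathrm{sc}(j,Q_v)\text{ for all }v\in\mathcal N(u)\big\}.$$

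Suppose $j$ is bad for none of the $Q_v$ with $v\in\mathcal N(u)$. For these $v$,
$$\big|\mathrm{sc}(j,Q_v)-\|x_j\|e^{-d(z(j),v)}\big|\le2K\eta\le1/(800K).$$
The quantity $\|x_j\|e^{-d(z(j),v)}$ is at least $1$ at $v=z(j)$, and is smaller by at least $1/(2K)$ at every other block. So $z(j)=u$ implies $j\in Q_u'$. Conversely, $\mathrm{sc}(j,Q_u)\ge1/2$ implies $z(j)\in\mathcal N(u)$, and then $j\in Q_u'$ forces $z(j)=u$.

Let $E$ and $E'$ be the maxima of $|Q_u\triangle C_u|$ before and after the update. Lemma B.2 gives
$$E'=O(\epsilon)(E+s_0)\le(E+s_0)/4.$$
Also $E'=O(\epsilon m)$, so the new sets are seeds. After $\lceil\log_2n\rceil+1$ updates, $E\le1/4+s_0/3$. Since $E$ is an integer, this implies $E\le s_0$. ∎

### B.5 Completing the proof

After each pass, $U$ differs from the union of the blocks not yet found in at most $ks_0\le\epsilon m$ vertices. So the loop stops exactly when all blocks have been found. Until then, Lemmas B.1 and B.3 supply a new block in every pass.

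Finally, assign each vertex to the first $Q_u$ that contains it, or arbitrarily if there is none. A misassigned vertex lies in some $Q_u\triangle C_u$. There are at most $ks_0\le ne^{-c_1\Delta/2}$ such vertices, and none if $s_0<1$. ∎

## Appendix C: Proof of Theorem 3.2

Each taxon carries at least a fraction $1/(3K)$ of the sum of $\theta_i$ over its block. The two taxa of a block share at least $m\Delta/9$ expected edges. With Assumption 4, this gives
$$\Lambda(X,Y)\ge\chi'\quad\text{for distinct branches }X,Y\text{ at any internal node of }\mathbb T^\circ.\tag{12}$$

Two consequences of (1) will be used. An accurate count with $\Lambda\ge\chi'$ is at least $\chi'/2$. An accurate count that is at least $\chi'/2$ satisfies $|\log(N_r/\Lambda)|\le1/(5K)$.

**Lemma C.1.** *Assume the counts involved are accurate.*

1. *A clade beats every set that crosses it.*
2. *If two crossing sets are both unions of child clades of one node, neither beats the other.*

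*Proof.* Let the clade $Z$ cross $P$. Both $Z$ and its complement contain at least two taxa. So they are separated by an edge $uv$ of $\mathbb T_z$, with $Z$ on the side of $u$.

Among the subtrees directed away from this edge, take a minimal one that meets both $I_1$ and $I_2$. One of its top branches lies in $I_1$ and another lies in $I_2$. By (12), $\Lambda(I_1,I_2)\ge\chi'$. The same argument on the other side gives $\Lambda(I_3,I_4)\ge\chi'$. Hence $g(Z,P)>0$.

Applying (3) at $u$ and at $v$, and then (4), gives
$$\Lambda(I_1,I_2)\Lambda(I_3,I_4)\ge e^{2/K}\Lambda(I_1,I_3)\Lambda(I_2,I_4).$$
So either $g(P,Z)=0$ or $g(Z,P)/g(P,Z)\ge e^{2/K-4/(5K)}>e^{1/K}$.

In the second situation, $I_1,\dots,I_4$ are unions of branches at one node. By the equality case of (3), the two products of means are equal. By (12), all four means are at least $\chi'$. The ratio of the two values of $g$ therefore lies between $e^{-4/(5K)}$ and $e^{4/(5K)}$. ∎

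**Lemma C.2.** *In round $r$, if $X$ is a clade whose siblings all belong to $\mathcal L_{r-1}$, then $X$ is replaced by its parent clade $Z$.*

*Proof.* A node has at most $K+1$ children, so $Z\in\mathcal D(X)$. It survives by Lemma C.1.

Suppose $P\ne Z$ is a survivor with $X\subsetneq P$ and $|P|\le|Z|$. Two sets cannot beat each other, so $P$ crosses neither $Z$ nor any child of $Z$. Thus $P$ is a union of at least two, but not all, children of $Z$.

Choose a child $Y$ outside $P$. Then $X\cup Y\in\mathcal D(X)$ crosses $P$. By Lemma C.1, $P$ does not beat $X\cup Y$, which is a contradiction. ∎

We now show by induction that $\mathcal L_r$ contains every clade of size at most $2^r$. This holds for $r=0$. Given such a clade $Z$, descend through largest children until reaching a taxon. Every sibling along this path has size at most $|Z|/2$, so it belongs to $\mathcal L_{r-1}$. By Lemma C.2, the iteration started from that taxon reaches $Z$.

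Hence $\mathcal L_{r_0-1}$ contains all clades. In the last round, Lemma C.2 shows that each iteration visits exactly the clades containing its starting taxon. ∎

## Appendix D: Proof of Theorem 3.3 and Corollary 3.4

### D.1 Topology

Let $C'$ be any constant depending on $K$. If the constant $C$ in the theorem is large enough, then
$$m\ge C'\log n,\qquad\chi/\log k\ge C'\log n.\tag{13}$$
The first inequality follows from $m\ge\Delta\ge C\log k$ and $n\le Kkm$. The second follows from $\chi\ge C\log^2k$ when $k>n^{1/(20K)}$. In the opposite case it follows from
$$\chi\ge m\Delta k^{-6K}\ge\Delta nk^{-6K-1}/K\ge\sqrt n,\tag{14}$$
since $n\ge m$ is large.

By Chernoff bounds, with probability at least $1-1/n$ the colors and batches have the following two properties.

- Each true taxon contains at least a third of its block.
- For every batch and every two distinct true taxa, $r_0$ times the sum of $\lambda_{ij}$ over that batch is within a factor $1\pm\kappa/4$ of the full sum.

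For the second property, there are at least $m^2/9$ vertex pairs, with means within a factor $K^2$. Each instance therefore fails with probability at most $2e^{-cm^2/r_0}$, and (13) allows a union bound.

Condition on such colors and batches. The entries in different batches are then independent. Let $N_r^*$ denote the counts computed from the true taxa. By (5), for fixed $r,X,Y$,
$$|N_r^*(X,Y)-\Lambda(X,Y)|\le\kappa\Lambda(X,Y)+\kappa\chi'/2\tag{15}$$
fails with probability at most $2e^{-c\chi/\log k}$.

**Case $s_0<1$.** On the event of Lemma A.3, the blocks are exact. So it suffices to analyze `SplitDuel` run on $N^*$. The list $\mathcal L_{r-1}$ depends only on earlier batches. Given this list, the counts required by Theorem 3.2 in round $r$ form a fixed family of size $k^{O(K)}$. By (13), they satisfy (15) in all rounds with probability at least $1-1/n$.

**Case $s_0\ge1$.** Now $n\ge e^{c_1\Delta}\ge k^{20K}$, so (14) holds and $k\le n^{1/40}$. There are at most $9^k$ pairs of disjoint sets of taxa. A union bound shows that (15) holds for all of them, in all batches, with probability at least $1-1/n$.

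Let $B$ be the set of misassigned vertices, so $|B|\le ks_0$. Summing (7) over the blocks gives
$$A(B,[n])\le O(k^2\Delta s_0)\le O(k^{6K+3}e^{-c_1\Delta})\,\chi.$$
Since $A\ge0$ and $\Delta\ge C\log k$,
$$|N_r-N_r^*|\le2r_0A(B,[n])\le\chi'e^{-c_1\Delta/2}\le\kappa\chi'/2.\tag{16}$$
Thus every count is accurate.

In both cases Theorem 3.2 applies, with total failure probability at most $3/n$. Together with Theorem 3.1, this proves the first assertion. The second follows because $s_0<1$ when $\Delta\ge C\log n$.

### D.2 Edge lengths

Let $\mu,\mu'$ be the inner products of $x(X),x(X')$ with $b_u$. Let $\nu,\nu'$ be those of $x(Y),x(Y')$ with $b_v$. Put
$$\Pi=\rho^4\mu\mu'\nu\nu'(\mu+\mu')^2(\nu+\nu')^2.$$
Replace $A$ by $\Lambda$ in (2). By (3) and (4), the numerator becomes $\Pi e^{-2w_{uv}}$ and the denominator becomes $\Pi e^{-4w_{uv}}$. So the formula returns $w_{uv}$.

By (12), each of the seven means is at least $\chi'$. There are $O(k)$ possible counts over all edges and choices of branches. Apply (5) with $\epsilon$ equal to a large constant times $\sqrt{(t+\log k)/\chi}$, and with $h=\epsilon\,\mathbb EW$. This value of $\epsilon$ is small by (13). With probability at least $1-e^{-t}$, all the counts on the true taxa have relative error at most $2\epsilon$.

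By (16), misassigned vertices add a relative error of at most $e^{-c_1\Delta/2}$. They add none when $s_0<1$. Taking logarithms completes the proof of Theorem 3.3. ∎

### D.3 Proof of Corollary 3.4

Condition on the labels and on the $\vartheta_i$. All means have order $\rho_n$. The moment condition of Fang and Rohe states that
$$\mathbb E(A_{ij}-\lambda_{ij})^p\le(p-1)!\max(\bar\rho^{p/2},\bar\rho)\qquad(p\ge2),$$
where $\bar\rho$ is the largest mean. Bound the odd absolute moments by Cauchy–Schwarz and sum the exponential series. This gives Assumption 3 for large $K$.

Take $m=\lceil n/K\rceil$. Let $\rho$ be the largest power of two not exceeding $A([n],[n])/(Kn^2)$, and let $\chi=m\Delta\widehat k^{-6K}$. With probability tending to one, $\rho$ takes one of a bounded number of deterministic values of order $\rho_n$. Assumptions 1–4 hold for each of these values when $K$ is large. We have $\Delta\asymp\Delta_n$ and $\chi\asymp n\Delta_n$. Apply Theorem 3.3 to each value, and sum the edge errors along paths.

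If $\Delta_n\succeq\log^{11.1}n$, let $K=K_n$ increase so slowly that all the constants above that depend only on $K$ are at most $\log n$. The blocks and topology are then exact with probability tending to one. On that event, (2) does not involve $K_n$, so Section D.2 applies with a fixed valid $K$. ∎

## Appendix E: Proof of Theorem 4.1

**Part 1.** Each vertex has expected degree at most $3\Delta$, so it is isolated with probability $p_i\ge n^{-1/4}$. Two vertices are both isolated with probability $p_ip_je^{\lambda_{ij}}$. Since $e^{\lambda}-1\le2\lambda$ for $\lambda\le1$, the number of isolated vertices in any fixed set has variance at most $1+6\Delta$ times its mean.

Divide the blocks into two groups, each with at least $n/3$ vertices. By Chebyshev's inequality, both groups contain at least $n^{3/4}/6$ isolated vertices with probability tending to one.

On this event, fix an isolated vertex in the first group. Exchanging it with each isolated vertex in the second group gives distinct partitions, each with the same posterior probability as the true one. The true partition therefore has posterior probability at most $6n^{-3/4}$. Every estimator succeeds with probability at most $6n^{-3/4}+o(1)$.

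**Part 2.** Put $h=0.3\sqrt{\log k/(m\Delta)}$. Consider the path model and the $2(k-1)$ models obtained by changing one length by $\pm h$. Their length vectors are $h$-separated in the maximum norm.

The expected number of edges across an edge of the path is at most $m\Delta e^{-1}/(1-e^{-1})^2\le m\Delta$. Multiplying a Poisson mean $\lambda$ by $e^{\pm h}$ costs at most $\lambda h^2$ in Kullback–Leibler divergence. So each alternative has divergence at most $0.09\log k$ from the path model. By Fano's inequality, the average error of any test among the $2k-1$ models is at least
$$1-\frac{0.09\log k+\log2}{\log(2k-1)}\ge\frac14.$$
An estimator with error less than $h/2$ identifies the model, which proves the claim.

**Part 3.** Let $w$ be the length of the third edge at $v$. Contract that edge, and add $w$ to the lengths of the other two. The topology changes, and Assumption 1 holds with $2K$. The only means that change are those between $X$ and $Y$, and they decrease.

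Under both models, there is no edge between $X$ and $Y$ with probability at least $e^{-\Lambda(X,Y)}$. Conditionally on this event, the two laws agree. The two error probabilities of any test therefore sum to at least $e^{-\Lambda(X,Y)}$. ∎
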